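# φ-Mixing of Open-Loop Nonlinear ARX Systems: Exact Criteria for Lipschitz and Polynomial Plants, and Undecidability with One Rectifier

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider a stationary system $y_{k+1}=f(y_k,\cdots,y_{k+1-p},u_k,\cdots,u_{k+1-q})+\varepsilon_{k+1}$ in open loop, with iid noise having a positive continuous density. We ask which $f$ make the regressor $\phi$-mixing, as is assumed in consistency theorems for nonparametric variable selection. If $f$ is Lipschitz up to a bounded term, the regressor is $\phi$-mixing if and only if the input is $\phi$-mixing and some iterate of the unforced state map is bounded. If $f$ is a polynomial and the regressor has a density, it is $\phi$-mixing if and only if the input is $\phi$-mixing and $f$ contains no output. No algorithm can check the first criterion: $\phi$-mixing is undecidable for the contractive systems $y_{k+1}=\sum_{i=1}^p a_i\max(y_{k+1-i},0)+u_k+\varepsilon_{k+1}$ with Gaussian white input and noise, where the order and the rational coefficients are the data of the problem. The same construction shows that global asymptotic stability is undecidable for discrete-time linear systems of arbitrary order in feedback with a single rectifier.**

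## I. INTRODUCTION

Kernel methods for the nonlinear autoregressive system with exogenous inputs (NARX)

$$y_{k+1}=f(\varphi_k)+\varepsilon_{k+1},\qquad \varphi_k=[y_k,\cdots,y_{k+1-p},u_k,\cdots,u_{k+1-q}]^T, \tag{1}$$

are usually analyzed under a mixing condition on the regressor $\varphi_k$. Ren, Zhao and Gao [1] prove that a thresholded local linear estimator finds the contributing variables of $f$ at a given point with probability one. They allow $f$ to grow polynomially and require the noise density to be positive everywhere. In order to apply Collomb's exponential inequality [2], they also assume that $\{\varphi_k\}$ is $\phi$-mixing. But the regressor is generated by (1), so this last assumption is a hidden condition on the plant. Which plants satisfy it, and can one tell from a formula for $f$?

For aperiodic ergodic Markov chains, $\phi$-mixing amounts to Doeblin's condition [3][4]. This restates the question in terms of transition probabilities. In terms of $f$, two extreme cases are classical. A bounded autoregression function gives $\phi$-mixing [5]. A nontrivial first-order linear autoregression with unbounded noise is not $\phi$-mixing [6], and a stationary Gaussian sequence is $\phi$-mixing only if it is finitely dependent [7]. For unbounded nonlinear $f$, the results known to us are sufficient conditions for the weaker properties of geometric ergodicity and $\beta$-mixing, see, e.g., [8][9][10][11]. The idea of comparing (1) with its noise-free version comes from this literature [8].

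Stability questions can also be algorithmically unsolvable. Blondel, Bournez, Koiran and Tsitsiklis [12] proved this for saturated linear systems, where the number of scalar nonlinearities grows with the dimension. For systems with two linear modes, stability was shown to be NP-hard in [13]. Termination of integer loops with two linear pieces is undecidable [14], and so is stability of constrained random walks [15].

This paper gives three answers, all for stationary open-loop operation and iid noise with a positive continuous density. First, for plants that are Lipschitz up to a bounded term, we find a necessary and sufficient condition for $\phi$-mixing. It allows any stationary input and does not involve the law of the noise. Second, if the regressor has a density and $f$ is a polynomial containing an output, then every mixing coefficient equals one. Third, $\phi$-mixing is undecidable for contractive plants whose only nonlinearity is a rectifier applied to the output, with the order allowed to vary. As a byproduct, the undecidability of stability in [12] is brought down from arbitrarily many scalar nonlinearities to one, and the NP-hardness of two-mode stability in [13] is strengthened to undecidability.

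Section II formulates the problem and gives the reduction algorithm. Section III contains the theorems, Section IV gives examples, and Section V concludes. The lemmas are proved in the Appendix.

## II. MIXING PROBLEM AND REDUCTION ALGORITHM FOR NONLINEAR ARX SYSTEMS

Throughout, $p,q\ge1$, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Write $x^+=\max(x,0)$ entrywise, and $R_B(x)\triangleq(Bx)^+$ for a matrix $B$. A map is *nilpotent* if one of its iterates is identically zero.

*Definition 1:* For a stationary sequence $\{\varphi_k\}_{k\in\mathbb Z}$ and $k\ge1$, let

$$\phi_k\triangleq\sup|\Pr(\mathcal A\mid\mathcal B)-\Pr(\mathcal A)|, \tag{2}$$

where $\mathcal A\in\sigma(\varphi_j,j\ge k)$, $\mathcal B\in\sigma(\varphi_j,j\le0)$ and $\Pr(\mathcal B)>0$. The sequence is *$\phi$-mixing* if $\phi_k\to0$. The coefficients of the input $\{u_k\}$ are denoted by $\phi_k^u$.

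*Definition 2:* Let $Y_k\triangleq[y_k,\cdots,y_{k+1-p}]^T$. With zero input and noise, $Y_{k+1}=F(Y_k)$, where

$$F(x)\triangleq[f(x_1,\cdots,x_p,0,\cdots,0),x_1,\cdots,x_{p-1}]^T. \tag{3}$$

The *collapse time* $\nu$ is the least $n$ for which the iterate $F^n$ is bounded on $\mathbb R^p$. If there is no such $n$, then $\nu=\infty$.

The undecidability result concerns the systems

$$y_{k+1}=\sum_{\ell=1}^p a_\ell\,y_{k+1-\ell}^++u_k+\varepsilon_{k+1}, \tag{4}$$

where all $u_k$ and $\varepsilon_k$ are independent $\mathcal N(0,1)$ variables. The sequence $y_k^+$ is a dynamic censored regression, as in [16]. Without input and noise, $z_t=y_t^+$ satisfies

$$z_t=\Big(\sum_{\ell=1}^p a_\ell z_{t-\ell}\Big)^+,\quad t\ge1,\qquad z_{1-p},\cdots,z_0\ge0. \tag{5}$$

We call (5) nilpotent if all its solutions vanish after a common finite time.

The following algorithm encodes the saturated linear map $S(\xi)\triangleq\mathrm{sat}(A\xi)$ in the coefficients of (5). Here $\mathrm{sat}$ clips each entry to $[-1,1]$.

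---

**Algorithm 1** Reduction to One Rectifier

**Initialization:** A rational $d\times d$ matrix $A$ with $A^d=0$. Set $\kappa=\max(1,\|A\|)$ and $K=\kappa^d$.

**Step 1. Homogeneous map**

Define $H(x,c)=(x',c')$ on $\mathbb R^d\times\mathbb R$ by

$$c'=\min(c^+,K\|x\|),\qquad x_i'=\max\big(-c',\min(c',(Ax)_i)\big). \tag{6}$$

Using $\max(v,w)=v+(w-v)^+$, and carrying values between layers by $v=v^+-(-v)^+$, compute rational matrices such that

$$H=B_0\circ R_{B_r}\circ\cdots\circ R_{B_1},\qquad r\ge1. \tag{7}$$

**Step 2. Recurrent network**

Set $C_1=B_1B_0$, $C_l=B_l$ for $2\le l\le r$, $C_{r+1}=[I\ \ {-I}]^T$ and $C_{r+2}=[I\ \ I]$. Let $V$ be the block cyclic matrix in which $C_l$ maps block $l-1$ to block $l$, with blocks indexed modulo $r+2$. Let $J$ be the $3\times3$ matrix with all entries $1/3$. Set

$$\gamma=\Big(3\sum_{i,j}|V_{ij}|\Big)^{-1}\le1,\qquad W=\gamma\,V\otimes J\in\mathbb Q^{m\times m}.$$

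**Step 3. Scalar recursion**

Set $g_i=4^i$ for $1\le i\le m$, $T=100g_m$ and $p=10T$. For $1\le\ell\le p$, output

$$a_\ell=\begin{cases}W_{ij},&\text{if }\ell=T+g_i-g_j\text{ with }i\ne j,\\ -1,&\text{if }\ell\not\equiv g_i-g_j \pmod T\text{ for all }i,j,\\ 0,&\text{otherwise.}\end{cases} \tag{8}$$

---

*Remark 1:* The nonzero differences $g_i-g_j$ are distinct, so (8) is well defined. Unit $i$ of the network at step $n$ is stored at time $nT+g_i$. Simulating a network by a single unit with memory is an old idea in the theory of threshold automata [17]. The difficulty here is that nilpotence concerns *all* initial values, and most of them encode no state of the network. We show that the coefficients $-1$ force every surviving solution into a valid encoding or its mirror image. The mirror image runs the transposed network, which the last two layers in Step 2 make nilpotent.

*Remark 2:* Suppose $\alpha=\sum_\ell|a_\ell|<1$. Two trajectories of (4) with the same input and noise satisfy $\|Y_{k+p}-Y'_{k+p}\|\le\alpha\|Y_k-Y_k'\|$. Starting from zero in the remote past therefore gives, in the limit, the unique stationary solution. The chain $\{Y_k\}$ is also geometrically ergodic [9]. So for these systems stability is never in question.

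## III. THEORETICAL PROPERTIES OF THE REGRESSOR

The following conditions will be used.

A1) The noise is iid, with a continuous and everywhere positive density $f_\varepsilon$.

A2) The process $\{(u_k,y_k)\}_{k\in\mathbb Z}$ is stationary and satisfies (1). For each $k$, $\varepsilon_{k+1}$ is independent of $\mathscr G_k\triangleq\sigma(u_j,j\in\mathbb Z;\ y_j,j\le k)$.

A3) The function $f$ is Borel, and $|f(x)-f(x')|\le L(1+\|x-x'\|)$ for some $L$ and all $x,x'$.

A4) The function $f$ is a polynomial, and $\varphi_k$ has a density.

*Remark 3:* A1), stationarity and the density of $\varphi_k$ are all assumed in [1]. The independence in A2) expresses open-loop operation, which [1] does not require. A3) and A4) are alternatives. A3) holds for the sum of a Lipschitz function and a bounded Borel function. By induction, it gives constants $M_n$ such that any two trajectories of (1) satisfy

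$$\|Y_{j+n}-Y'_{j+n}\|\le M_n\Big(1+\|Y_j-Y_j'\|+\max_{j-q<i<j+n}|u_i-u_i'|+\max_{j<i\le j+n}|\varepsilon_i-\varepsilon_i'|\Big). \tag{9}$$

In particular, adding a bounded function to $f$ does not change $\nu$.

Let $l<k$, and regard an event $\mathcal A\in\sigma(\varphi_j,j\ge k)$ as a set of paths. Denote by $P_l(\mathcal A)$ its probability when the input sequence is held fixed and the system is restarted from $Y_l=0$. This is a function of $\{u_j\}_{j>l-q}$.

*Lemma 1:* Assume A1)–A3), $\nu<\infty$ and $\phi_k^u\to0$. There are $c>0$, $\rho\in(0,1)$ and $[0,1]$-valued functions $D_{l,k}$ of $\{u_j\}_{j>l-q}$ such that, for all $l,k,\mathcal A$ as above,

$$|\Pr(\mathcal A\mid\mathscr G_l)-P_l(\mathcal A)|\le D_{l,k}\ \text{ a.s.},\qquad ED_{l,k}\le c\rho^{k-l}. \tag{10}$$

*Proof:* See Appendix A. ∎

*Lemma 2:* The matrix $W$ in Algorithm 1 has the following properties.

(a) $W_{ij}W_{ji}=0$ for all $i,j$, $\sum_{i,j}|W_{ij}|=1$, every row occurs at least three times, and $R_{W^T}$ is nilpotent.

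(b) If $S$ is nilpotent, so is $R_W$. Otherwise $R_W$ has an orbit $\{x_n\}$ with $\limsup_n\gamma^{-n}\|x_n\|>0$.

*Proof:* See Appendix B. ∎

*Lemma 3:* Consider (5) with the coefficients (8).

(a) If $R_W$ is nilpotent, so is (5).

(b) Let $\{x_n\}_{n\ge0}$ be an orbit of $R_W$. Put $z_{nT+g_i}=x_{n+11}(i)$ for $n\ge-10$, and $z_t=0$ at all other times. Then $z$ solves (5).

*Proof:* See Appendix C. ∎

We begin with plants satisfying A3).

*Theorem 1:* Assume A1)–A3). Then $\{\varphi_k\}$ is $\phi$-mixing if and only if $\{u_k\}$ is $\phi$-mixing and $\nu<\infty$. More precisely:

(i) $\phi_k=1$ for $1\le k<\nu$.

(ii) If $\nu<\infty$ and $\phi_k^u\to0$, then for some $c>0$ and $\rho\in(0,1)$,

$$\phi_k\le 2c\rho^{k/2}+2\phi^u_{\lfloor k/2\rfloor-q+1},\qquad k\ge2q. \tag{11}$$

*Proof:* Since $\phi_k^u\le\phi_k$, it suffices to prove (i) and (ii).

(i) Let $x\in\mathbb R^p$. Some noise vector $e\in\mathbb R^p$ drives $Y_{-p}=0$ to $Y_0=x$ under zero input: choose each noise value to be the desired output minus the current value of $f$. Continued without noise, this reference trajectory reaches $F^k(x)$ at time $k$. Set

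$$\mathcal B=\{\|[\varepsilon_{1-p},\cdots,\varepsilon_0]^T-e\|\le1\}.$$

This event has positive probability. It belongs to $\sigma(\varphi_j,j\le0)$ because $\varepsilon_j=y_j-f(\varphi_{j-1})$. By (9), on $\mathcal B$ we have

$$\|Y_k-F^k(x)\|\le\zeta\triangleq M_{k+p}\Big(2+\|Y_{-p}\|+\max_{-p-q<i<k}|u_i|+\max_{1\le i\le k}|\varepsilon_i|\Big).$$

The variable $\zeta$ does not depend on $x$, and by A2) it is independent of $\mathcal B$. Taking $\mathcal A=\{\|Y_k\|\le R\}$ in (2) gives

$$\phi_k\ge\Pr(\|Y_k\|\le R)-\Pr(\zeta\ge\|F^k(x)\|-R).$$

For $k<\nu$ we may let $\|F^k(x)\|\to\infty$, and then $R\to\infty$.

(ii) Write $u$ for the whole input sequence. We first show that, for $\mathcal B\in\sigma(\varphi_j,j\le0)$, the variable $\Pr(\mathcal B\mid u)$ depends only on $\{u_j\}_{j\le0}$. If $\mathcal B\in\sigma(\varphi_{-n},\cdots,\varphi_0)$, then (10) shows that it is the $L^1$ limit of $P_l(\mathcal B)$ as $l\to-\infty$, and each $P_l(\mathcal B)$ has this property. The general case follows by approximation.

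Hence, for any $[0,1]$-valued function $Z$ of $\{u_j\}_{j\ge n}$ with $n\ge1$,

$$|E[Z\mid\mathcal B]-EZ|=\frac{\big|E\big[\Pr(\mathcal B\mid u)\,(E[Z\mid u_j,j\le0]-EZ)\big]\big|}{\Pr(\mathcal B)}\le\phi_n^u. \tag{12}$$

Take $l=\lfloor k/2\rfloor$ and $\mathcal A\in\sigma(\varphi_j,j\ge k)$. Since $\mathcal B\in\mathscr G_l$, (10) and (12) give

$$\begin{aligned}|\Pr(\mathcal A\mid\mathcal B)-\Pr(\mathcal A)|&\le E[D_{l,k}\mid\mathcal B]+ED_{l,k}+|E[P_l(\mathcal A)\mid\mathcal B]-EP_l(\mathcal A)|\\&\le2ED_{l,k}+2\phi^u_{l-q+1}.\end{aligned}$$

This proves (11). ∎

By (11), when $\nu<\infty$ a geometric mixing rate of the input passes to the regressor. This is the rate required in [1]. Polynomial plants are more rigid.

*Theorem 2:* Assume A1), A2) and A4). If $f$ depends on at least one of $y_k,\cdots,y_{k+1-p}$, then $\phi_k=1$ for every $k\ge1$. Otherwise, $\{\varphi_k\}$ is $\phi$-mixing if and only if $\{u_k\}$ is.

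*Proof:* Let $s\le p$ be the largest index for which the partial derivative $\partial_sf$ is not the zero polynomial. Put $X_k=[y_k,\cdots,y_{k+1-s}]^T$. Iterating (1) gives $X_k=\Pi(\varepsilon_0)$, where $\Pi$ is a vector polynomial in one variable. Its coefficients are functions of $\mathscr G_{-1}$-measurable variables and $\varepsilon_1,\cdots,\varepsilon_k$, so they are independent of $\varepsilon_0$.

By the chain rule,

$$\Pi'(\varepsilon_0)=\Lambda_{k-1}\cdots\Lambda_0\,[1,0,\cdots,0]^T,$$

where $\Lambda_i$ is the companion matrix with first row $[\partial_1f(\varphi_i),\cdots,\partial_sf(\varphi_i)]$. Since $\varphi_i$ has a density, $\det\Lambda_i=\pm\partial_sf(\varphi_i)\ne0$ a.s. Thus $\Pi$ is a.s. nonconstant, and $\|\Pi(t)\|\to\infty$ as $t\to\infty$. For each $R$, independence gives

$$\Pr(\|X_k\|\le R\mid\varepsilon_0>M)\le\Pr\Big(\inf_{t>M}\|\Pi(t)\|\le R\Big)\xrightarrow[M\to\infty]{}0.$$

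Therefore $\phi_k\ge\Pr(\|X_k\|\le R)$ for all $R$, and $\phi_k=1$.

Now suppose that $f$ contains no output, and let $k\ge p+q$. The events $\mathcal A$ and $\mathcal B$ in (2) involve disjoint sets of noise variables, so they are independent given $u$. Their conditional probabilities depend only on $\{u_j\}_{j>k-p-q}$ and $\{u_j\}_{j\le0}$, respectively. As in (12), we obtain $\phi_k^u\le\phi_k\le\phi^u_{k-p-q+1}$. ∎

*Remark 4:* For a polynomial plant in open loop, the assumptions of [1] thus imply that no output is a contributing variable at any point. This limits the scope of those assumptions. It does not show that the algorithm of [1] fails on the excluded plants.

Theorem 1 gives no bound on the number of iterates that must be examined. The next result shows that no computable bound exists.

*Theorem 3:* No algorithm can decide, given $p$ and rational $a_1,\cdots,a_p$ with $\sum_\ell|a_\ell|\le1/2$, whether the stationary regressor of (4) is $\phi$-mixing. Among the systems of this family that are $\phi$-mixing, the number of indices $k$ with $\phi_k=1$ is not bounded by any computable function of the description length.

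*Proof:* A1)–A3) hold, with A2) supplied by Remark 2. The map $F$ of (4) is positively homogeneous, so $F^n$ is bounded only if it is zero. An unforced output is zero once the preceding $p$ values of $z_t=y_t^+$ are zero, so $F$ is nilpotent exactly when (5) is. By Theorem 1, the regressor is $\phi$-mixing if and only if (5) is nilpotent.

Nilpotence of $S(\xi)=\mathrm{sat}(A\xi)$ is undecidable, by Lemma 4 in the Appendix. If $S$ is nilpotent, then $A^d=0$, because $S^n=A^n$ near the origin. As $A^d=0$ can be checked, the problem remains undecidable for such matrices. Apply Algorithm 1. By Lemmas 2 and 3, the resulting recursion (5) is nilpotent if and only if $S$ is.

For $\lambda>0$, replacing $a_\ell$ by $\lambda^\ell a_\ell$ replaces the solutions $z_t$ by $\lambda^tz_t$, and so preserves nilpotence. Since $|a_\ell|\le1$ in (8), the choice $\lambda=1/3$ makes the absolute sum of the coefficients at most $1/2$. This proves the first assertion.

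For a given $n$, the identity $F^n\equiv0$ can be decided by finitely many rational linear feasibility problems, obtained by fixing the signs of all outputs involved. By Theorem 1(i), a computable bound on the number of coefficients equal to one would bound every finite $\nu$. This would decide $\phi$-mixing. ∎

*Corollary 1:* No algorithm can decide, given a rational square matrix $A_0$ and rational vectors $b,c$, whether the origin of $x_{k+1}=A_0x_k+b\,(c^Tx_k)^+$ is globally asymptotically stable.

*Proof:* Recursion (5) has this form, with $A_0$ a shift matrix, and every state becomes nonnegative within $p$ steps. Use Algorithm 1 and rescale as above with $\lambda=2/\gamma$. If $S$ is nilpotent, the state map is nilpotent and Lipschitz, hence globally asymptotically stable. Otherwise, Lemmas 2(b) and 3(b) give an unbounded trajectory. ∎

## IV. EXAMPLES

*Example 1 (linear plus bounded plants):* Assume A1), A2) and a $\phi$-mixing input. Let $f$ be a linear function plus a bounded Borel function, such as a sigmoidal or Gaussian radial basis network. By Remark 3, $\nu<\infty$ exactly when the companion matrix of the linear part is nilpotent. So the regressor is $\phi$-mixing if and only if all $p$ linear output coefficients are zero.

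*Example 2 (second-order rectified plants):* For (4) with $p=2$ and $|a_1|+|a_2|<1$, the regressor is $\phi$-mixing if and only if $\lambda^2-a_1\lambda-a_2$ has no positive root.

Indeed, a positive root gives the solution $z_t=\lambda^t$ of (5). If there is none, then $a_2\le0$, so a solution that vanishes at some $t\ge1$ stays at zero. If $a_1\le0$, it vanishes at $t=1$. If $a_1>0$, the roots are $\varrho e^{\pm i\theta}$ with $0<\theta<\pi/2$. Until it vanishes, the solution has the form $C\varrho^t\sin(t\theta+\psi)$, which is positive for at most $\pi/\theta+1$ consecutive steps.

For instance, $(a_1,a_2)=(0.5,-0.07)$ gives geometrically decaying $\phi_k$, whereas $(0.5,-0.06)$ gives $\phi_k=1$ for all $k$.

*Example 3 (role of the assumptions):* Take Gaussian noise. Both directions of Theorem 1 can fail without A3).

- For $y_{k+1}=\frac12u_ky_k+\varepsilon_{k+1}$ with iid input uniform on $[-1,1]$, we have $F=0$. Yet $\phi_k=1$ for all $k$, by Theorem 2.
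- For $y_{k+1}=y_k(\sin y_k)^++\varepsilon_{k+1}$, the fixed points $\pi/2+2\pi j$ give $\nu=\infty$. From every state, however, $\sin y_{k+1}\le0$ with probability bounded below, and then $y_{k+2}=\varepsilon_{k+2}$. So Doeblin's condition holds, and with an iid input the regressor is $\phi$-mixing.

Open-loop operation is also needed. The plant $y_{k+1}=y_k+u_k+\varepsilon_{k+1}$ with feedback $u_k=-y_k+w_k$ and independent Gaussian white $w_k$ has a finitely dependent regressor.

## V. CONCLUSION

For stationary open-loop NARX systems with a positive continuous noise density, we have characterized $\phi$-mixing in two classes: plants that are Lipschitz up to a bounded term, and polynomial plants with a regressor density. In the first class the property is undecidable, even for a known contractive plant with one rectifier.

The reduction produces systems of unbounded order. It leaves open whether $\phi$-mixing of (4) is decidable for each fixed $p\ge3$. A criterion for closed-loop operation is also open.

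## APPENDIX

The reduction starts from the following published theorem.

*Lemma 4 ([12]):* No algorithm can decide, given a square rational matrix $A$, whether $\xi\mapsto\mathrm{sat}(A\xi)$ is nilpotent.

### A. Proof of Lemma 1

By A2), conditionally on the input, $\{Y_k\}$ is a time-inhomogeneous Markov chain. Set $h=\nu+p$. Call a time $j$ *good* if $|u_i|\le R$ for $j-q<i<j+h$, where $R$ is chosen so that this has probability at least $1/2$.

Let $j$ be good and let $Y_j$ be arbitrary. If the next $\nu$ noise values lie in $[-1,1]$, comparison with the unforced trajectory in (9) gives

$$\|Y_{j+\nu}\|\le\sup_x\|F^\nu(x)\|+M_\nu(2+R).$$

From any such state, the next $p$ outputs have joint density $\prod_i f_\varepsilon(y_{i+1}-f(\varphi_i))$. This density has a uniform positive lower bound on $[0,1]^p$, because $f$ is bounded on bounded sets and $f_\varepsilon$ is continuous and positive. Hence the transition kernel from $j$ to $j+h$ dominates $\delta$ times the uniform law on $[0,1]^p$, for a fixed $\delta>0$. It therefore contracts total variation distance by the factor $1-\delta$.

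Choose an integer $b>h+q$ with $\phi^u_{b-h-q}\le1/4$, and let $n=\lfloor(k-l)/b\rfloor$. Let $N_{l,k}$ count the good times among $l,l+b,\cdots,l+(n-1)b$. The first part of (10) holds with $D_{l,k}=(1-\delta)^{N_{l,k}}$. Each of these times is good with conditional probability at least $1/4$, given which of the earlier ones are good. Thus $ED_{l,k}\le(1-\delta/4)^n$. ∎

### B. Proof of Lemma 2

*1) The map $H$.* Let $(x_k,c_k)$ be an orbit of $H$. For $k\ge1$ we have $\|x_k\|\le c_k$ and $c_{k+1}=\min(c_k,K\|x_k\|)$.

Suppose $K\|x_k\|\le c_k$ for some $k\ge1$. We claim that

$$K\|x_{k+j}\|\le\kappa^jc_{k+j+1},\qquad 0\le j\le d.$$

This is clear for $j=0$. If it holds for some $j<d$, then

$$\|Ax_{k+j}\|\le\kappa^{j+1}c_{k+j+1}/K\le c_{k+j+1}.$$

So no clipping occurs, and $x_{k+j+1}=Ax_{k+j}$. The quantity $K\|x_{k+j+1}\|$ is then at most $\kappa^{j+1}$ times each of the two terms in the minimum defining $c_{k+j+2}$. This proves the claim. It also shows that $x_{k+d}=A^dx_k=0$, so the whole state is zero one step later.

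If instead $K\|x_k\|>c_k$, then $c_{k+1}=c_k>0$ and $x_{k+1}/c_{k+1}=S(x_k/c_k)$. When $S^N\equiv0$, this alternative cannot hold for all of $k=1,\cdots,N+1$. Hence $H^{N+d+2}\equiv0$.

Now suppose that $S$ is not nilpotent. If $\|\xi\|\le1/K$, then $S^d(\xi)=A^d\xi=0$. So $S$ has arbitrarily long orbit segments in the compact set $\{1/K\le\|\xi\|\le1\}$. By compactness, some $\xi$ has its entire orbit in this set. Then $H^k(\xi,1)=(S^k(\xi),1)$ for all $k$.

*2) The matrix $V$.* Write $\Phi=R_{B_r}\circ\cdots\circ R_{B_1}$, so that $H=B_0\circ\Phi$. The map $R_V$ moves the contents of the blocks around the cycle independently of one another. For $v\ge0$, its last two layers act as $v\mapsto(v,0)\mapsto v$. One circuit from block $0$ is therefore $\Gamma=\Phi\circ B_0$, and

$$\Gamma^{k+1}=\Phi\circ H^k\circ B_0,\qquad H^{k+1}=B_0\circ\Gamma^k\circ\Phi.$$

If $S$ is nilpotent, the first identity shows that $R_V$ is nilpotent. Otherwise, place $\Phi(\xi,1)$ in block $0$ and zero elsewhere. By the second identity, this orbit of $R_V$ is bounded away from zero at multiples of $r+2$.

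The map $R_{V^T}$ moves around the cycle backwards. From block $0$ it acts as $v\mapsto(v^+,v^+)\mapsto0$, so it is nilpotent. Since there are at least three blocks, $V_{ij}V_{ji}=0$ for all $i,j$.

*3) The matrix $W$.* We have $R_W(x)=\gamma R_V(\bar x)\otimes[1,1,1]^T$, where $\bar x$ lists the averages of the consecutive triples of $x$. The same identity holds for the transposes. Both (a) and (b) now follow from part 2 and the definition of $W$. ∎

### C. Proof of Lemma 3

All congruences are modulo $T$. Let $G=\{g_1,\cdots,g_m\}$. Two integers are *compatible* if their difference is congruent to some $g_i-g_j$, with $i=j$ allowed. A *frame* is a set $c+G+T\mathbb Z$ or $c-G+T\mathbb Z$, with $c$ an integer and $0\le c<T$. Any two points of a frame are compatible.

*1) Two facts about frames.* If two sums of at most three elements of $G$ are congruent, they are equal, since both are less than $T$. By uniqueness of base-4 expansions, they have the same multiset of indices. This yields the following.

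(F1) Three pairwise compatible integers with distinct residues lie in a frame.

Write $t_2-t_1\equiv g_a-g_b$, $t_3-t_1\equiv g_{a'}-g_{b'}$ and $t_2-t_3\equiv g_i-g_j$, where $a\ne b$ and $a'\ne b'$. Then $\{a,b',j\}=\{b,a',i\}$ as multisets. If $a\ne a'$, then $a=i$, and hence $b'=b$. So either $a=a'$ or $b=b'$. The three points lie in $t_1+g_a-G+T\mathbb Z$ in the first case, and in $t_1-g_b+G+T\mathbb Z$ in the second.

(F2) An integer compatible with three points of a frame $Q$ having distinct residues belongs to $Q$.

By translation and reflection, take $Q=G+T\mathbb Z$ and the points $g_i,g_j,g_k$. Suppose $t\notin Q$ is compatible with all three. Then

$$t\equiv g_i+g_a-g_b\equiv g_j+g_{a'}-g_{b'},\qquad b\notin\{i,a\}.$$

From $\{i,a,b'\}=\{j,a',b\}$ we get $b=b'$, and then $j=a$. The same argument gives $k=a$, a contradiction.

By (F2), two different frames share at most two residues.

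*2) Dynamics inside a frame.* Suppose that a time $t$ lies in a frame $Q$, and that $z$ vanishes on $[t-p,t-1]\setminus Q$. Then the second case of (8) contributes nothing to $z_t$.

If $Q=c+G+T\mathbb Z$, put $v_n(i)=z_{c+nT+g_i}$. The lag from $c+n'T+g_j$ to $t=c+nT+g_i$ carries the coefficient $W_{ij}$ if $n'=n-1$, and zero otherwise. So (5) at time $t$ reads

$$v_n(i)=(Wv_{n-1})_i^+. \tag{13}$$

If $Q=c-G+T\mathbb Z$, put $v_n(i)=z_{c+nT-g_i}$. The relevant lag is now $T+g_j-g_i$, and (13) holds with $W^T$ in place of $W$.

*3) Proof of (b).* By (13), the given sequence satisfies (5) at times in $G+T\mathbb Z$. Let $t\ge1$ lie outside this frame. Positive coefficients occur only at lags within $g_m$ of $T$, so they reach at most one block $nT+G$. If they reach none, the sum in (5) is nonpositive.

Otherwise, let $\mu$ be the largest value of $z$ in that block. The positive terms add up to at most $\mu$, because $\sum|W_{ij}|=1$. Since each row of $W$ occurs at least three times, $\mu$ is attained at three points of the block, all in $[t-p,t-1]$. By (F2), one of them is incompatible with $t$ and contributes $-\mu$. The sum is again nonpositive, in agreement with $z_t=0$.

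*4) Every solution enters one frame.* Let $z$ be any solution of (5). Call $t\ge1$ *active* if $z_t>0$. For an active $t$, choose a *parent* $\pi(t)$ maximizing $z_{t-\ell}$ among the times $t-\ell$ with $a_\ell>0$. Then $0.99T\le t-\pi(t)\le1.01T$. Since the positive coefficients add up to at most one,

$$z_t\le z_{\pi(t)},\qquad z_s<z_{\pi(t)}\ \text{ for every }s\in[t-p,t-1]\text{ incompatible with }t. \tag{14}$$

For an active $t>p$, set $t_j=\pi^j(t)$ for $0\le j\le7$. These times are active, and $z_{t_j}$ is nondecreasing in $j$. If $i<j$, then $0<t_i-t_j<p$ and $z_{t_j}\ge z_{\pi(t_i)}$. By (14), the eight times are pairwise compatible.

Any three consecutive ones have distinct residues. Indeed, two consecutive steps are congruent to $g_a-g_b$ and $g_{a'}-g_{b'}$, with $W_{ab}>0$ and $W_{a'b'}>0$. Neither step is congruent to zero. Their sum is congruent to zero only if $(a',b')=(b,a)$, which Lemma 2(a) excludes. By (F1) and (F2), all eight times lie in a unique frame $Q(t)$.

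We claim that $Q(s)=Q(t)$ whenever $s,t>p$ are active and $|s-t|\le2T$. Suppose not, and write $s_j=\pi^j(s)$. By symmetry, assume $z_{s_5}\le z_{t_5}$. Since the two frames share at most two residues, some $s_i$ with $i\in\{0,1,2\}$ lies outside $Q(t)$. By (F2), it is incompatible with some $t_j$, $j\in\{5,6,7\}$. Moreover,

$$0<(4.95-2.02-2)T\le s_i-t_j\le(7.07+2)T<p.$$

Applying (14) at time $s_i$ gives the contradiction

$$z_{t_j}<z_{s_{i+1}}\le z_{s_5}\le z_{t_5}\le z_{t_j}.$$

Following parents from any active $t>p$ leads to an active time in $(p,p+2T]$. By the claim, the frame does not change along the way, and all active times in that interval have the same frame. Hence all active times after $p$ lie in one frame.

*5) Proof of (a).* Choose $N$ with $R_W^N\equiv0$ and $R_{W^T}^N\equiv0$. For $n\ge21$, the times $c+nT\pm g_i$ exceed $2p$. By parts 2 and 4, either $v_n=R_W(v_{n-1})$ for all such $n$, or $v_n=R_{W^T}(v_{n-1})$ for all such $n$. In both cases $v_n=0$ for $n\ge N+20$. Therefore $z_t=0$ for $t\ge(N+21)T$, whatever the initial values. ∎
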